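# A Note on Nearly Homogeneous Valid Inequalities for Approximately Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epigraph of a normalized submodular function is described by variable bounds and homogeneous inequalities. When the submodular inequalities on $n$ elements hold only up to an additive error $\epsilon$, the known valid inequalities acquire a constant term of order $n\epsilon$. We ask what is lost if the constant term must stay small. For every fixed integer $k\ge0$, the inequalities with constant term at most $k\epsilon$ describe the epigraph with worst-case error $\Theta(n^{1/2^k})\epsilon$. Thus, each additional $\epsilon$ takes a square root of the error. The constant term and the error balance at $(1+o(1))\epsilon\log_2\log_2 n$. The same quantity is the worst-case least core value of an approximately submodular cost function and, for increasing functions, the worst-case distance to fractional subadditivity. In particular, the Kalton–Roberts theorem has no one-sided analog with an absolute constant, but it has one with a doubly logarithmic bound.

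***Keywords—*** Approximate submodularity, valid inequalities, convex closure, least core

## 1 Introduction

Many uses of submodularity rest on linear underestimators. Let $\Omega$ have $n$ elements, and let $f:2^\Omega\to\mathbb R$ be submodular with $f(\emptyset)=0$. The greedy algorithm of Edmonds (1970) [8] produces a vector $\gamma$ such that $\gamma(S):=\sum_{i\in S}\gamma_i\le f(S)$ for all $S$, with equality at $\Omega$. Such vectors give the nontrivial facets of the epigraph of $f$, which are homogeneous [4]. They also show that submodular cost games have nonempty cores [17] and that increasing submodular functions are fractionally subadditive [13]. In this paper, we determine how these three facts degrade when each submodular inequality may fail by $\epsilon$.

Ajayi, Lee, and Schaefer (2019) [1] introduce valid inequalities for approximately submodular functions. They show that the greedy inequalities stay valid after adding the constant $nD[f]$, where $D[f]\le\epsilon$ is the largest violation of diminishing returns. Under an extra hypothesis, they obtain the same bound for the constant term of a facet. This leaves a question that does not appear to have been studied: *how well do the inequalities with a much smaller constant term describe the epigraph?*

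Previous stability results do not answer this question. Kalton and Roberts (1983) [12] prove that if the modular identity holds up to $\epsilon$ in both directions, then $f$ is within $O(\epsilon)$ of a linear function, independently of $n$; see [10, 11] for improved constants. Under the one-sided hypothesis, Chierichetti, Dasgupta, and Kumar (2020) [7] show that $f$ can be at distance $\Omega(\sqrt n)\epsilon$ from every submodular function. Hence, our bounds cannot be obtained by passing to a nearby submodular function. Greedy vectors are analyzed under a multiplicative relaxation by El Halabi and Jegelka (2020) [9] and under a combinatorial relaxation by Bando et al. (2026) [5]. For the quantities we study, the best published bounds known to us are linear in $n$. Our contributions are as follows:

- In Section 2, we define the worst-case loss caused by restricting the constant term, and we remove the extra hypothesis from the facet bound of [1].
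- In Section 3, we prove that the convex closure is homogeneous up to an error of $(\log_2\log_2 n+15)\epsilon$.
- In Section 4, we determine the trade-off between the constant term and the loss. We also bound the least core value and the distance to fractional subadditivity, with the optimal leading constant.

Two of our tools originate in the theory of comparator networks. Our upper bounds iterate the maps $p\mapsto p^2$ and $p\mapsto 2p-p^2$, as in the tournament analysis of Leighton and Plaxton (1998) [15] and in channel polarization [3]. Our lower bounds use a logarithmic potential in the manner of Alekseev (1969) [2]. The closest precedent for a double logarithm is the $\Theta(N\log\log N)$ bound of Leighton, Ma, and Suel (1997) [14] on the size of networks that select the median of $N$ randomly ordered inputs with high probability.

## 2 Offsets of Valid Inequalities

### 2.1 Metrics and Notation

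Throughout, $n=|\Omega|\ge2$, $\log$ has base 2, and $L:=\log\log n$. We use two metrics from [1], the *global submodularity distance* and the *marginal violation*:

$$\mathcal E[f]:=\max_{A,B\subseteq\Omega}\ f(A\cup B)+f(A\cap B)-f(A)-f(B),$$

$$D[f]:=\max_{A\subseteq B\subseteq\Omega,\ i\notin B}\ f(B\cup\{i\})-f(B)-f(A\cup\{i\})+f(A).$$

The second formula agrees with the definition in [1] for increasing $f$. We have $0\le D[f]\le\mathcal E[f]$. All of our statements scale with $f$, so we work in the class

$$\mathcal F_n:=\{f:2^\Omega\to\mathbb R \mid f(\emptyset)=0,\ \mathcal E[f]\le1\}.$$

Monotonicity is assumed only where stated.

Let $x(S)$ be the characteristic vector of $S$. For $x\in[0,1]^n$, the *convex closure* $F^C(x)$ is the minimum of $\mathbb E f(A)$ over random sets $A$ with $\mathbb E\,x(A)=x$. Its epigraph is the polyhedron $H_f:=\mathrm{conv}\{(x(S),z)\mid z\ge f(S)\}$. The inequality

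$$\gamma^\top x\le z+\gamma_0\tag{1}$$

is valid for $H_f$ if and only if $\gamma(S)\le f(S)+\gamma_0$ for all $S$. We call $\gamma_0$ its *offset*. The offset of a valid inequality is nonnegative, and it is zero when the inequality is homogeneous.

### 2.2 Restricting the Offset

**Proposition 1.** *If $f(\emptyset)=0$ and (1) defines a facet of $H_f$, then $\gamma_0\le(n-1)D[f]$.*

Proposition 6 of [1] gives the bound $nD[f]$ when $\gamma$ is a greedy vector of an auxiliary function. Proposition 1 shows that this condition is unnecessary. Thus, offsets linear in $n$ describe $H_f$ exactly, and we turn to smaller ones.

**Definition 1.** For $\delta\ge0$, let $F_\delta(x)$ be the maximum of $\gamma^\top x-\gamma_0$ over valid inequalities (1) with $\gamma_0\le\delta$. The *worst-case loss at offset* $\delta$ is

$$\Lambda_n(\delta):=\sup_{f\in\mathcal F_n}\ \sup_{x\in[0,1]^n}\ \big(F^C(x)-F_\delta(x)\big).$$

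The function $\Lambda_n$ is nonnegative and nonincreasing.

The choice of $\mathcal E$ rather than $D$ matters here. For even $n$, the function $\max\{0,|S|-n/2\}$ has marginal violation 1. By summing (1) over two complementary sets of size $n/2$, one sees that the offset and the slack at $\Omega$ always total at least $n/2$. Hence, no sublinear trade-off holds in terms of $D$ alone.

## 3 Approximate Homogeneity of the Convex Closure

For submodular $f$, the convex closure is the Lovász extension, so $F^C(px)=pF^C(x)$. For general $f$, convexity gives only $F^C(px)\le pF^C(x)$. Our first theorem bounds the difference.

**Theorem 1.** *Let $f\in\mathcal F_n$, $x\in[0,1]^n$, and $p\in[0,1]$. For every integer $k\ge0$,*

$$pF^C(x)-F^C(px)\le k+89\,n^{2^{-k}}\min\{p,1-p\}.$$

*Moreover, $pF^C(x)-F^C(px)\le L+15$.*

The proof uncrosses two independent copies of an optimal random set, which gives a functional inequality in the single variable $p$. Intersections of independently chosen sets also appear in work on the Kalton–Roberts constant [10, 11]. The main step is Lemma A.2, which shows that the functional inequality improves its own bounds: at an additive cost of exactly 1, a slope $M$ can be replaced by $3\pi\sqrt M$.

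## 4 Nearly Homogeneous Inequalities

### 4.1 Epigraph Inequalities

Linear programming duality converts Theorem 1 into a statement about offsets.

**Theorem 2.** *Let $k\ge0$ be an integer, and let $b_k:=k+89\,n^{2^{-k}}$. Then*

$$\Lambda_n(k)\le b_k,\qquad \Lambda_n(b_k)\le k,\qquad \Lambda_n(L+15)\le L+15.$$

Thus, offsets $0,1,2,\dots$ give losses $O(n),O(n^{1/2}),O(n^{1/4}),\dots$ over the whole hypercube. The same bounds hold with the roles of offset and loss exchanged.

### 4.2 Core and Knapsack Inequalities

A greedy vector satisfies $\gamma(\Omega)=f(\Omega)$ and $\gamma(S)\le f(S)+|S|D[f]$ [1, Lemma A.4]. For $f\in\mathcal F_n$, this bounds the error by $|S|$. A different vector reduces it to the double logarithm of $|S|$. Call $S$ *proper* if $S\notin\{\emptyset,\Omega\}$, and let $s(S):=\min\{|S|,n-|S|\}$.

**Theorem 3.** *Let $f\in\mathcal F_n$, and let $\phi$ be either of the following: (I) $\phi(S)=L+15$, or (II) $\phi(S)=\log\log(2s(S))+451$. Then there exists $\gamma\in\mathbb R^n$ such that $\gamma(\Omega)=f(\Omega)$ and $\gamma(S)\le f(S)+\phi(S)$ for every proper $S$.*

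In the language of cooperative games, (I) says that the cost game $f$ has least core value at most $L+15$. Bound (II) does not depend on the size of the ground set. We have not optimized either additive constant.

A function is *fractionally subadditive*, or *XOS*, if it is the maximum of finitely many functions $S\mapsto\gamma(S)$ with $\gamma\ge0$.

**Corollary 1.** *Let $f\in\mathcal F_n$ be increasing. There is an XOS function $g$ with $f\le g\le f+L+15$. There is also an XOS function $g$ with $f(S)\le g(S)\le f(S)+\log\log(2|S|)+451$ for all nonempty $S$.*

Corollary 1 applies to the knapsack polytope $\mathrm{conv}\{x(S)\mid f(S)\le b\}$ of [1]. Suppose that its feasible sets have at most $d\ge1$ elements. Then for every $T\subseteq\Omega$ it has a valid inequality $\gamma^\top x\le b+\log\log(2d)+451$ with $\gamma\ge0$ and $\gamma(T)\ge f(T)$.

### 4.3 Lower Bounds

**Theorem 4.**

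*(i) Let $k\ge0$ be an integer such that $q:=\lfloor n^{2^{-k}}/e\rfloor\ge2$. For every $\delta\ge0$,*

$$\Lambda_n(\delta)\ge\max\Big\{(q-1)(k+1-\delta),\ \ k+1-\frac{\delta}{q-1}\Big\}.$$

*(ii) Let $n$ be sufficiently large, and let $L':=L-\log\log L-2$. Then $\Lambda_n(L)\ge L'$. In addition, some increasing $f\in\mathcal F_n$ has both of the following properties:*

- *every $\gamma$ with $\gamma(\Omega)=f(\Omega)$ satisfies $\gamma(S)\ge f(S)+L'$ for some $S$;*
- *every XOS function $g$ satisfies $\|f-g\|_\infty\ge L'$.*

Hence, the worst-case least core value and the worst-case distance to XOS are both $(1+o(1))\log\log n$. Our examples are rounded logarithms of covering numbers. The underlying set system is classical in the study of pathological submeasures (see Talagrand (1980) [18]).

Theorems 2 and 4 together show that the trade-off is a staircase at both ends.

**Corollary 2.** *As $n\to\infty$, we have:*

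1. *For fixed $\delta\ge0$, $\Lambda_n(\delta)=\Theta\big(n^{2^{-\lfloor\delta\rfloor}}\big)$.*
2. *Uniformly over integers $0\le k\le L$, $\Lambda_n(k)=\Theta\big(k+n^{2^{-k}}\big)$.*
3. *For a fixed integer $j\ge1$ and fixed $\alpha\in(2^{-j},2^{1-j})$, $\Lambda_n(n^\alpha)\to j$.*

For instance, the loss is of order $n$ at offset $0.99$, and of order $\sqrt n$ at offsets $1$ and $1.99$.

### 4.4 Illustrative Example

We describe the case $k=1$ of the construction. Let $\Omega$ be the edge set of the complete graph on $N=2q\ge4$ vertices. Set $f(S)=0$ if $S$ leaves some vertex isolated, $f(\Omega)=2$, and $f(S)=1$ otherwise. The function is increasing, and two sets of value 0 cannot have union $\Omega$, so $f\in\mathcal F_n$.

Let $B_i$ consist of the edges that avoid vertex $i$. Each edge lies in $N-2$ of these sets. Averaging (1) over them gives $(1-1/q)\gamma(\Omega)\le\gamma_0$. An inequality that certifies $z\ge1$ at $x(\Omega)$ has $\gamma(\Omega)\ge\gamma_0+1$. Its offset is therefore at least $q-1\approx\sqrt{n/2}$, although $f$ takes only the values $0$, $1$, and $2$.

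### 4.5 Computable Inequalities

Theorems 2 and 3 are existence results, and there is a barrier to making Theorem 3 algorithmic. Suppose that $f$ and $-f$ both lie in $\mathcal F_n$. By taking complements, any $\gamma$ with $\gamma(\Omega)=f(\Omega)$ and offset $\delta$ is within $\delta+1$ of $f$ everywhere. Chierichetti et al. (2015) [6] show that polynomially many value queries do not suffice to find a linear function within $o(\sqrt{n/\log n})$ of such an $f$. The Shapley value, which is the average of the greedy vectors over all orders, nearly meets this limit.

**Proposition 2.** *The Shapley value $\varphi$ of $f\in\mathcal F_n$ satisfies $\varphi(\Omega)=f(\Omega)$ and $\varphi(S)\le f(S)+\frac\pi2\sqrt{|S|}$ for all $S$.*

By sampling orders, one can estimate $\varphi$ to $\ell_1$ error 1 with high probability, in time polynomial in $n$ and $\|f\|_\infty$.

## 5 Conclusion

Nearly homogeneous inequalities describe approximately submodular epigraphs much more accurately than the greedy inequalities suggest. We determine the order of the worst-case loss at every fixed offset, and we find the leading term of both the least core value and the distance to fractional subadditivity. For the latter two quantities, our upper and lower bounds differ by $\log\log\log\log n+O(1)$. We do not know whether this term can be removed from the lower bound.

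## A Omitted Proofs

For $p\in[0,1]$, write $p^-:=p^2$, $p^+:=2p-p^2$, and $m(p):=\min\{p,1-p\}$. Both maps $p\mapsto p^\pm$ are increasing. They satisfy $p^-+p^+=2p$ and $(1-p)^\pm=1-p^\mp$.

**Proposition 1.** *Every facet of the form (1) has $\gamma_0\le(n-1)D[f]$.*

**Proof:** Let $\sigma(S):=f(S)+\gamma_0-\gamma(S)\ge0$, and call $T$ *tight* if $\sigma(T)=0$. The characteristic vectors of the tight sets affinely span $\mathbb R^n$, so every element is missed by some tight set.

Let $T$ be tight and $A$ arbitrary. Adding the elements of $A\setminus T$ one at a time to both $T$ and $A\cap T$ gives

$$0\le\sigma(A\cup T)-\sigma(T)\le\sigma(A)-\sigma(A\cap T)+|A\setminus T|\,D[f].$$

Thus, intersecting with a tight set raises $\sigma$ by at most $D[f]$ per element removed. Start from a tight set other than $\Omega$, and intersect with tight sets until nothing remains. This yields $\gamma_0=\sigma(\emptyset)\le(n-1)D[f]$. $\square$

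**Lemma A.1.** *For $f\in\mathcal F_n$, let $c(p):=\sup_{x\in[0,1]^n}\big(pF^C(x)-F^C(px)\big)$. Then $c(p)\le n\,m(p)$, and $h=c$ satisfies*

$$h(p)\le\tfrac12\big(1+h(p^-)+h(p^+)\big)\quad\text{for all }p\in[0,1].\tag{2}$$

**Proof:** Fix $x$, and number the elements so that $x_1\ge\dots\ge x_n$. Write $[i]:=\{1,\dots,i\}$, and let $\gamma_i:=f([i])-f([i-1])$. For $i\in S$, we have $\gamma_i\le f(S\cap[i])-f(S\cap[i-1])+1$. Hence $\gamma(S)-|S|\le f(S)$, and so $F^C(px)\ge p\gamma^\top x-np$. Also, $\gamma^\top x$ is the mean of $f(\{i\mid x_i>t\})$ over uniform $t\in[0,1]$, so $\gamma^\top x\ge F^C(x)$. This gives $c(p)\le np$.

Next, choose a facet (1) of $H_f$ that is tight at $(x,F^C(x))$. Evaluating it at $px$ gives $F^C(px)\ge pF^C(x)-(1-p)\gamma_0$. By Proposition 1, $c(p)\le n(1-p)$.

Inequality (2) is trivial for $p=0$. For $p>0$, let $y:=px$, and let $A,A'$ be independent random sets that attain $F^C(y)$. The marginal vectors of $A\cap A'$ and $A\cup A'$ are $y^-$ and $y^+$, defined coordinatewise. Note that $y^\pm/p^\pm\in[0,1]^n$. Therefore,

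$$\begin{aligned}2F^C(y)+1&\ge F^C(y^-)+F^C(y^+)\\&\ge p^-F^C(y^-/p^-)+p^+F^C(y^+/p^+)-c(p^-)-c(p^+)\\&\ge 2pF^C(x)-c(p^-)-c(p^+).\end{aligned}$$

The first line uses $\mathcal E[f]\le1$. The last uses the convexity of $F^C$, together with $p^-+p^+=2p$ and $y^-+y^+=2px$. Taking the supremum over $x$ proves (2). $\square$

**Lemma A.2.** *Suppose that $h:[0,1]\to\mathbb R$ satisfies (2) and $h(p)\le M\,m(p)$ for all $p$, where $M>0$. Then, for all $p$,*

$$\text{(i)}\ \ h(p)\le3\ln\big(1+M\,m(p)\big),\qquad\text{(ii)}\ \ h(p)\le1+3\pi\sqrt M\,m(p).$$

**Proof:** (i) Let $\psi(p):=3\ln(1+Mm(p))$, $t:=Mm(p)$, and $t_\pm:=Mm(p^\pm)$. If $p\le1/2$, then $m(p^-)=p^2$ and $m(p^+)\le\min\{p^+,1/2\}$. Hence

$$t_-+t_+\le2t\qquad\text{and}\qquad t_-t_+\le t^2/2.$$

By symmetry, these bounds also hold for $p>1/2$.

If $t\ge5$, then

$$(1+t_-)(1+t_+)\le(1+t)^2-\tfrac{t^2}{2}\le\big(1-\tfrac{25}{72}\big)(1+t)^2.$$

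Using $\ln(1-u)\le-u$, we obtain $\frac12\big(1+\psi(p^-)+\psi(p^+)\big)\le\psi(p)-\frac1{48}$.

If $t\le5$, then $h(p)\le t\le\psi(p)$, because $3\ln(1+t)$ is concave and $3\ln6>5$.

Let $\theta:=\sup(h-\psi)$, which is finite. The two cases and (2) give $\theta\le\max\{0,\theta-\frac1{48}\}$. Thus $\theta\le0$.

(ii) Let $p_0:=p$ and $p_{j+1}:=p_j^+$, so that $p_j\le2^jp$. Applying (2) at $p_0,\dots,p_{J-1}$ gives

$$h(p)\le\sum_{j=0}^{J-1}2^{-j-1}\big(1+h(p_j^2)\big)+2^{-J}M.$$

Apply (i) to each $h(p_j^2)$, and let $J\to\infty$. Since $2^{-j-1}=\int_{2^j}^{2^{j+1}}u^{-2}\,du$,

$$h(p)\le1+3\sum_{j\ge0}2^{-j-1}\ln(1+M4^jp^2)\le1+3\int_0^\infty\frac{\ln(1+Mp^2u^2)}{u^2}\,du=1+3\pi\sqrt M\,p.$$

The function $p\mapsto h(1-p)$ satisfies the same hypotheses, which gives the bound with $1-p$ in place of $p$. $\square$

**Theorem 1.** *For every integer $k\ge0$, $c(p)\le k+89\,n^{2^{-k}}m(p)$. Moreover, $c(p)\le L+15$.*

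**Proof:** We use induction on $k$. Lemma A.1 gives the case $k=0$. Inequality (2) is preserved when a constant is subtracted from $h$. Thus, if the claim holds for $k$, Lemma A.2 applies to $h=c-k$ with $M=89\,n^{2^{-k}}$. Because $3\pi<\sqrt{89}$, part (ii) gives the claim for $k+1$.

For $k=\lceil L\rceil$, we have $M\le178$. Part (i) then gives $c(p)\le\lceil L\rceil+3\ln90\le L+15$. $\square$

**Theorem 2.** *We have $\Lambda_n(k)\le b_k$, $\Lambda_n(b_k)\le k$, and $\Lambda_n(L+15)\le L+15$.*

**Proof:** The linear program that defines $F_\delta(x)$ is feasible and is bounded by $F^C(x)$. By duality,

$$F_\delta(x)=\min\Big\{\sum_Sy_Sf(S)+\delta\Big(\sum_Sy_S-1\Big)\ \Big|\ y\ge0,\ \sum_Sy_S\,x(S)=x,\ \sum_Sy_S\ge1\Big\}.$$

Take an optimal $y$, and let $p:=1/\sum_Sy_S\in(0,1]$. Then $py$ is a probability distribution with marginal vector $px$. Hence $pF_\delta(x)\ge F^C(px)+(1-p)\delta$, and so

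$$p\big(F^C(x)-F_\delta(x)\big)\le c(p)-(1-p)\delta.$$

Theorem 1 gives the three bounds

$$c(p)\le(1-p)k+p\,b_k,\qquad c(p)\le(1-p)b_k+p\,k,\qquad c(p)\le L+15.$$

Use them with $\delta=k$, $\delta=b_k$, and $\delta=L+15$, respectively, and divide by $p$. $\square$

The proof of Theorem 3 uses a potential that tracks the sizes of the sets. Call a random set $A$ *balanced with density* $p\in(0,1)$ if $\Pr(i\in A)=p$ for every $i$. Its *level* is $\lambda:=\log(1/m(p))\ge1$. For proper $S$, define

$$\ell(S):=\log(2s(S)),\qquad V(S,\lambda):=1+\log\max\{1,\,4\ell(S)/\lambda\}.$$

Set $V(\emptyset,\lambda)=V(\Omega,\lambda):=0$. For balanced $A$ with density $p$ and level $\lambda$, let

$$W(A):=pf(\Omega)-\mathbb E\big[f(A)+V(A,\lambda)\big].$$

**Lemma A.3.** *Let $f\in\mathcal F_n$, let $A$ be balanced with level $\lambda$, and let $A'$ be an independent copy. Then $A\cap A'$ and $A\cup A'$ are balanced. One has level $2\lambda$, and the other has level at least $\mu:=\max\{\lambda-1,1\}$. Moreover,*

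$$W(A)\le\tfrac12\big(W(A\cap A')+W(A\cup A')\big)+8/\lambda.$$

**Proof:** The two densities are $p^-$ and $p^+$. Let $\lambda^-$ and $\lambda^+$ be the corresponding levels, and let $I$ indicate the event that $A$ and $A'$ are both proper. If $I=0$, the two sets are nested. Hence, in all cases,

$$f(A\cap A')+f(A\cup A')\le f(A)+f(A')+I.$$

Since $p^-+p^+=2p$, the bound on $W$ follows once we show that

$$\mathbb E\big[I+V(A\cap A',\lambda^-)+V(A\cup A',\lambda^+)\big]\le2\,\mathbb E V(A,\lambda)+16/\lambda.\tag{3}$$

Both (3) and the claim about levels are invariant under taking complements, so assume $p\le1/2$. Then $p=2^{-\lambda}$ and $\lambda^-=2\lambda$. Also, $m(p^+)\le\min\{2p,1/2\}$ gives $\lambda^+\ge\mu$.

*Sizes.* For each outcome, we can name the two sets $X$ and $Y$ so that

$$s(X\cap Y)\le2s(X)\qquad\text{and}\qquad s(X\cup Y)\le2s(Y).$$

Indeed, take $|X|\le|Y|$. If $|X|\le n/2$, then $s(X\cap Y)\le|X|=s(X)$. Otherwise, $s(X\cap Y)\le(n-|X|)+(n-|Y|)\le2s(X)$. The second inequality is the same statement for the complements.

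*Change in potential.* If $s(T)\le2s(S)$, then for every $\nu>0$,

$$V(T,\nu)\le V(S,\nu)+\log(1+4/\nu)\le V(S,\nu)+6/\nu.$$

Moreover, $V$ is nonincreasing in its second argument, and $\lambda/\mu\le1+2/\lambda$. Therefore,

$$V(X\cup Y,\lambda^+)\le V(X\cup Y,\lambda)+\log(\lambda/\mu)\le V(Y,\lambda)+9/\lambda,$$

$$V(X\cap Y,2\lambda)\le V(X,2\lambda)+3/\lambda\le V(X,\lambda)+3/\lambda.$$

When $I=1$, the last bound improves by 1 in each of two cases. If $X\cap Y=\emptyset$, its left side is 0 while $V(X,\lambda)\ge1$. If $\ell(X)\ge\lambda/2$, then $V(X,2\lambda)=V(X,\lambda)-1$.

*Remaining outcomes.* If $I=1$ and neither case occurs, then $A\cap A'\ne\emptyset$ and one of the two sets has $s(\cdot)<1/(2\sqrt p)$. By Markov's inequality, $\Pr(|A|>n/2)\le2p$. Conditional on any value of $A$ with $|A|<1/(2\sqrt p)$, the set $A'$ meets $A$ with probability at most $\sqrt p/2$. The same bounds hold with $A$ and $A'$ exchanged. Thus, the remaining outcomes have probability at most

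$$4p+\sqrt p=4\cdot2^{-\lambda}+2^{-\lambda/2}\le4/\lambda.$$

Adding the errors $9/\lambda$, $3/\lambda$, and $4/\lambda$ proves (3). $\square$

**Theorem 3.** *For $\phi$ as in (I) or (II), some $\gamma$ satisfies $\gamma(\Omega)=f(\Omega)$ and $\gamma(S)\le f(S)+\phi(S)$ for every proper $S$.*

**Proof:** We use Farkas' lemma, as in the Bondareva–Shapley theorem. The system is feasible if and only if

$$pf(\Omega)-\mathbb Ef(A)\le\mathbb E\,\phi(A)$$

for every balanced $A$ that takes only proper values, where $p$ is its density. For any balanced $A$, the left side is at most $pF^C(\mathbf 1)-F^C(p\mathbf 1)\le c(p)$. Thus, (I) follows from Theorem 1.

For (II), define a random sequence of distributions, starting from that of $A_0:=A$. Let $A_{j+1}$ be distributed as the intersection or the union of two independent copies of $A_j$, according to a fair coin. Given the coins, $A_j$ is balanced. Let $\lambda_j$ be its level, and let $\mathbb E_*$ denote expectation over the coins. For $\lambda\ge1$,

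$$\frac12\Big(\frac{\lambda+3}{2\lambda+3}+\frac{\lambda+3}{\max\{\lambda+2,4\}}\Big)\le\frac{55}{56}.$$

To see this, note that the left side is convex on $[1,2]$ and decreasing on $[2,\infty)$, with values $9/10$ at 1 and $55/56$ at 2. The level bounds in Lemma A.3 therefore give

$$\mathbb E_*\frac1{\lambda_j}\le\mathbb E_*\frac4{\lambda_j+3}\le\Big(\frac{55}{56}\Big)^j.$$

By Lemma A.1 and $V\ge0$, we have $W(A_J)\le n2^{-\lambda_J}\le n/\lambda_J$. Iterating Lemma A.3 yields

$$W(A)\le n\Big(\frac{55}{56}\Big)^J+8\sum_{j=0}^{J-1}\Big(\frac{55}{56}\Big)^j.$$

Letting $J\to\infty$ gives $W(A)\le448$. Finally, $V(S,\lambda)\le3+\log\ell(S)$ for proper $S$. Hence $pf(\Omega)-\mathbb Ef(A)\le451+\mathbb E\log\ell(A)$, as required. $\square$

**Corollary 1.** *An increasing $f\in\mathcal F_n$ has XOS majorants with errors at most $L+15$ and $\log\log(2|S|)+451$, respectively.*

**Proof:** For each $T$ with $|T|\ge2$, apply Theorem 3 to the restriction of $f$ to $2^T$, and call the resulting vector $\gamma^T$. For $|T|=1$, let $\gamma^T:=f(T)$. Let $P_T:=\{i\in T\mid\gamma_i^T>0\}$, and define

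$$g(S):=\max_{T\ne\emptyset}\gamma^T(S\cap P_T).$$

Then $g$ is XOS, and taking $T=S$ shows that $g\ge f$. For the upper bound, let $U:=S\cap P_T$. If $U\in\{\emptyset,T\}$, then $\gamma^T(U)=f(U)$. Otherwise, Theorem 3 bounds $\gamma^T(U)-f(U)$ by $L+15$ in case (I) and by $\log\log(2|S|)+451$ in case (II). Since $f(U)\le f(S)$, the result follows. $\square$

**Lemma A.4.** *Let $k\ge0$ and $q\ge2$ be integers with $(eq)^{2^k}\le n$. There are increasing functions $f,\bar f\in\mathcal F_n$ such that the slack $\sigma(S):=f(S)+\gamma_0-\gamma(S)$ of any valid inequality for $H_f$ satisfies*

$$\sigma(\emptyset)+(q-1)\sigma(\Omega)\ge(q-1)(k+1),\tag{4}$$

*and the slack $\bar\sigma$ of any valid inequality for $H_{\bar f}$ satisfies*

$$(q-1)\bar\sigma(\emptyset)+\bar\sigma(\Omega)\ge(q-1)(k+1).\tag{5}$$

**Proof:** Let $r:=2^k$ and $N:=qr$. Because $\binom Nr\le(eq)^r\le n$, we can label the elements of $\Omega$ by $r$-subsets of $[N]$ so that every such subset is used. For $i\in[N]$, let $B_i$ consist of the elements whose label omits $i$.

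The union $\bigcup_{i\in J}B_i$ misses exactly the elements whose label contains $J$. Thus, it equals $\Omega$ if and only if $|J|>r$. Let $\tau(S)$ be the least positive integer $t$ such that $t$ of the sets $B_i$ cover $S$, and define

$$f(S):=\lceil\log\tau(S)\rceil.$$

Then $f$ is increasing, $f(\emptyset)=f(B_i)=0$, and $f(\Omega)=\lceil\log(r+1)\rceil=k+1$. From $\tau(A\cup B)\le2\max\{\tau(A),\tau(B)\}$, we get $f(A\cup B)\le\max\{f(A),f(B)\}+1$. Also, $f(A\cap B)\le\min\{f(A),f(B)\}$. Hence $f\in\mathcal F_n$.

Each element lies in a fraction $1-1/q$ of the sets $B_i$. Since $f-\sigma$ is affine in $x(S)$,

$$-\tfrac1q\,\sigma(\emptyset)+\big(1-\tfrac1q\big)\big(k+1-\sigma(\Omega)\big)=\frac1N\sum_{i=1}^N\big(f(B_i)-\sigma(B_i)\big)\le0.$$

This is (4).

Now let $\bar f(S):=f(\Omega\setminus S)+(k+1)(|S|-1)$. Taking complements and adding an affine function preserve $\mathcal E$, so $\bar f\in\mathcal F_n$. It is increasing because $0\le f\le k+1$. The function $S\mapsto\bar\sigma(\Omega\setminus S)$ is nonnegative and differs from $f$ by an affine function. Applying (4) to it gives (5). $\square$

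**Theorem 4.** *The lower bounds (i) and (ii) of Section 4.3 hold.*

**Proof:** For either function of Lemma A.4, the slack at $\emptyset$ is the offset. Among inequalities with offset at most $\delta$, the least slack at $\Omega$ is the loss $F^C(\mathbf 1)-F_\delta(\mathbf 1)$. Thus, (5) and (4) give the two bounds in (i).

For (ii), take $k:=\lfloor L-\log\log L\rfloor-1$, so that $L'\le k\le L-1$. Then $2^k\le(\log n)/(2\log L)$, and hence $n^{2^{-k}}\ge L^2$. For large $n$, it follows that $q\ge2L+1$. Part (i) gives $\Lambda_n(L)\ge k+1-L/(q-1)\ge L'$.

We prove the remaining claims for $\bar f$. By (5), any valid inequality with offset $\eta$ and $\bar\sigma(\Omega)\le2\eta$ satisfies

$$\eta\ge\frac{q-1}{q+1}(k+1)\ge k\ge L'.$$

If $\gamma(\Omega)=\bar f(\Omega)$, take $\eta:=\max_S\big(\gamma(S)-\bar f(S)\big)$. Then $\gamma$ is valid with offset $\eta$, and $\bar\sigma(\Omega)=\eta$.

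If $g$ is XOS, take $\eta:=\|\bar f-g\|_\infty$, and choose $\gamma$ with $\gamma(S)\le g(S)$ for all $S$ and $\gamma(\Omega)=g(\Omega)$. Then $\gamma$ is valid with offset $\eta$, and $\bar\sigma(\Omega)\le2\eta$. $\square$

**Corollary 2.** *The three asymptotic statements of Section 4.3 hold.*

**Proof:** For claim 1, apply Theorems 2 and 4(i) with $k=\lfloor\delta\rfloor$, using $\Lambda_n(\delta)\le\Lambda_n(k)$.

For claim 2, the upper bound is Theorem 2. Theorem 4(i) gives $\Lambda_n(k)\ge n^{2^{-k}}/e-2$, a bound that holds trivially when $q<2$. Theorem 4(ii) gives $\Lambda_n(k)\ge\Lambda_n(L)\ge L/2$ for large $n$. Together, these prove the lower bound.

For claim 3, we have $n^\alpha\ge b_j$ for large $n$, so $\Lambda_n(n^\alpha)\le j$. Theorem 4(i) with $k=j-1$ gives $\Lambda_n(n^\alpha)\ge j-o(1)$. $\square$

**Proposition 2.** *The Shapley value satisfies $\varphi(\Omega)=f(\Omega)$ and $\varphi(S)\le f(S)+\frac\pi2\sqrt{|S|}$.*

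**Proof:** The equality holds for every greedy vector, and hence for their average.

For $t\in(0,1)$, let $R$ contain each element independently with probability $t$, and let $A:=R\cap S$. For $g:2^S\to\mathbb R$, define

$$J_t(g):=\sum_{i\in S}\mathbb E\big[g(A\cup\{i\})-g(A\setminus\{i\})\big]=\frac{\mathrm{Cov}(g(A),|A|)}{t(1-t)}.$$

Owen's formula [16] states that $\varphi_i=\int_0^1\mathbb E[f(R\cup\{i\})-f(R\setminus\{i\})]\,dt$. Apply it both to $f$ and to the restriction of $f$ to $2^S$, whose Shapley value sums to $f(S)$. This gives

$$\varphi(S)-f(S)=\int_0^1J_t(g_t)\,dt,\qquad\text{where }g_t(U):=\mathbb E f\big(U\cup(R\setminus S)\big)-f(U).$$

Because $\mathcal E[f]\le1$, we have $g_t(U')\le g_t(U)+1$ whenever $U\subseteq U'\subseteq S$. Thus, $\bar g_t(U):=\max_{U\subseteq U'\subseteq S}g_t(U')$ is nonincreasing, and $g_t-\bar g_t$ takes values in $[-1,0]$. In particular, $J_t(\bar g_t)\le0$, and $(g_t-\bar g_t)(A)$ has variance at most $1/4$. By the Cauchy–Schwarz inequality,

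$$J_t(g_t)\le J_t(g_t-\bar g_t)\le\frac12\sqrt{\frac{|S|}{t(1-t)}}.$$

Integrating over $t$ gives $\frac\pi2\sqrt{|S|}$. $\square$
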